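# Prediction of ergodic binary sources through memoryless synchronization-error channels: positive capacity leaves at most one exception

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stationary source is observed through a known memoryless channel with synchronization errors. Each letter is replaced by a random word over a finite alphabet, of finite positive mean length, and the word boundaries are lost. For binary input we prove an all-or-nothing law. If the capacity is zero, then all stationary sources have the same stationary output law. If it is positive, then different ergodic sources have different output laws, apart from at most one pair. In the latter case, for any bounded loss, a possibly randomized predictor that sees only the output does asymptotically as well as the Bayes predictor, almost surely, for all ergodic sources but at most one. The exception can occur, and the law fails for three input letters. For any finite input alphabet, we show that there is no exception when the matrix of expected letter counts has full row rank, and we characterize the channels of zero capacity.**

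## I. Introduction

We consider the prediction of a sequence that is never revealed to the predictor, when the side information does not even show which observation belongs to which symbol. The *source* is a stationary process $\{U_i\}_{-\infty}^{\infty}$ with law $\mu$ on a finite alphabet $A$. The *channel* is a memoryless channel with synchronization errors in the sense of Dobrushin [7]. For each $a\in A$ it has a distribution $W_a$ on the set $B^*$ of finite words over a finite alphabet $B$, the empty word included. Given the source, the words $V_i\sim W_{U_i}$ are independent, and only their concatenation is observed. We assume throughout that

$$0<\lambda_a\stackrel{\text{def}}{=}\sum_{w\in B^*}|w|\,W_a(w)<\infty\qquad (a\in A).\tag{1}$$

This covers substitutions, deletions, insertions, repetitions and variable-length codes, with probabilities that may depend on the input letter.

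Let $X_t$ be the output letters, where $X_0$ is the first letter of $V_0V_1\cdots$, and let $\tau_t$ be the index of the word containing $X_t$. For a fixed $r\ge0$, the quantity to be predicted is

$$Y_t=(U_{\tau_t-r},\dots,U_{\tau_t+r}).$$

It may include deleted symbols. The observer starts listening at a typical output position. Formally, put $\omega=\{(X_t,Y_t)\}$ and $\lambda(\mu)=\mathbf E|V_0|$, let $T$ be the left shift, and give the pair process the law

$$Q_\mu(\cdot)=\frac1{\lambda(\mu)}\,\mathbf E\sum_{i=0}^{|V_0|-1}I_{\{T^i\omega\in\,\cdot\,\}}.\tag{2}$$

This is the usual tower construction, so $Q_\mu$ is stationary, and it is ergodic if $\mu$ is. Its $X$-marginal $\nu_\mu$ is the *output law*. For ergodic $\mu$, the probability $\nu_\mu(w)$ is almost surely the frequency of the word $w$ in $V_1V_2\cdots$, and also in $\cdots V_{-1}V_0$.

At time $t$ a strategy $g$ chooses an action $g_t\in\mathcal D$ on the basis of $X_1^{t-1}$, possibly using independent randomization. For a loss $\ell:\mathcal D\times A^{2r+1}\to[0,1]$ put

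$$L_n(g)=\frac1n\sum_{t=1}^n\ell(g_t,Y_t),\qquad L^*=\mathbf E\Big\{\inf_{x\in\mathcal D}\sum_y\ell(x,y)\,\mathbf P\{Y_0=y\mid X_{-\infty}^{-1}\}\Big\}.$$

Conditioning on the infinite past gives $\mathbf EL_n(g)\ge L^*$ for all $g$ and $n$.

*Definition 1:* A strategy $g$ *attains the Bayes loss* for $\mu$ if $\limsup_n L_n(g)\le L^*$ almost surely under $Q_\mu$.

By the lower bound on the mean, such a strategy also satisfies $\mathbf E|L_n(g)-L^*|\to0$.

When every $V_i$ has length one, this is the problem of Weissman and Merhav [14] and of Ottucsák and Györfi [10]. The latter authors treat a binary channel with crossover probabilities $p,q<1/2$, and prove almost sure convergence under a conditional mixing assumption. Their method divides by $1-p-q$ to obtain an unbiased estimate of the unseen loss. Universal denoising [15] similarly inverts a channel matrix of full row rank, and its extension to channels with memory [16] keeps input and output aligned. Van Handel [13] raised the general question of which observation structures admit universal strategies.

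Without alignment there is no channel matrix to invert. It is not even clear whether the output law determines the source.

*Definition 2:* Two distinct stationary ergodic sources form a *confused pair* if they have the same output law.

For an ordinary binary channel, the condition $p+q\ne1$ says exactly that the capacity is positive. We show that capacity remains the right criterion for every binary-input channel satisfying (1), where

$$\mathrm{Cap}=\limsup_{n\to\infty}\frac1n\max I(U_1^n;V_1\cdots V_n)$$

and the maximum is over all input distributions. There is one new effect: a channel of positive capacity may have a confused pair, but it cannot have two.

The closest results that we know concern deterministic channels. Maňuch [9] proved that at most one bi-infinite word has two factorizations over a two-word code. Berthé, Steiner, Thuswaldner and Yassawi [2] proved that a non-erasing morphism can be uniquely parsed at aperiodic points in three cases: it has two input letters, its incidence matrix has full rank, or its words begin with distinct letters. The induced map on invariant measures is studied in [1]. Theorems 1 and 2 are stochastic counterparts of the first two cases, although the output of a noisy channel generally cannot be parsed at all. The third case has no such counterpart (Remark 1). For random channels, trace reconstruction recovers a finite word from many independent outputs [4], [5], and our use of analytic continuation follows that literature. A distinguishability condition on the two constant inputs is suggested by Pfister and Tal [11] in connection with polar coding.

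Section II contains the main results, on identifiability and zero capacity. Section III derives the prediction theorem from them.

## II. Identifiability for a memoryless channel with synchronization errors

Suppose that every input letter equals $a$. Let $\Pi_a$ be the law of the right-infinite word $V_1V_2\cdots$, and let $\Pi'_a$ be the law of the left-infinite word $\cdots V_{-1}V_0$. Let $M$ be the $A\times B$ matrix whose entry $M_{ab}$ is the expected number of letters $b$ in a word drawn from $W_a$.

**Theorem 1:** Let $A=\{0,1\}$ and assume (1). The following are equivalent.

- (i) $\mathrm{Cap}>0$.
- (ii) $\Pi_0\ne\Pi_1$ and $\Pi'_0\ne\Pi'_1$.
- (iii) A stationary source is determined by its output law together with the number $\mathbf P\{U_0=1\}$.
- (iv) There is at most one confused pair.

If these conditions fail, then all stationary sources have the same output law.

**Theorem 2:** Let $A$ be any finite alphabet and assume (1). If $M$ has rank $|A|$, then distinct stationary sources have distinct output laws.

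The proofs factor the generating function of the output into three noncommuting matrices. Only the middle one depends on the source, and the two outer ones can be cancelled.

Let $\mathcal R$ be the ring of formal series $f=\sum_{w\in B^*}f(w)w$ with real coefficients, where words are multiplied by concatenation. Its unit is the empty word $\mathbf e$. A series is invertible if its constant term $f(\mathbf e)$ is nonzero. The *order* of $f\neq0$ is the least length of a word with nonzero coefficient. Orders add under multiplication. We regard $W_a$ as an element of $\mathcal R$, and write $W_u=W_{u_1}\cdots W_{u_k}$ for $u=u_1\cdots u_k\in A^*$. Other products indexed by words are defined in the same way.

Call $\gamma:A^*\to\mathbb R$ *tame* if $\sup_k\sum_{|u|=k}|\gamma(u)|<\infty$. By (1), $W_a(\mathbf e)<1$, so $\max_a\sum_wW_a(w)z^{|w|}<1$ for $0<z<1$. Hence every tame $\gamma$ satisfies

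$$\sum_{u\in A^*}\sum_{w\in B^*}|\gamma(u)|\,W_u(w)\,z^{|w|}<\infty\qquad(0<z<1),\tag{3}$$

and $\gamma[W]=\sum_u\gamma(u)W_u$ is a well-defined element of $\mathcal R$.

Let $\sigma$ be a finite signed shift-invariant measure on $A^{\mathbb Z}$, and write $\sigma(u)$ for the measure of the cylinder of the word $u$. For a nonempty $w\in B^*$ put

$$F_\sigma(w)=\int\mathbf E\{\text{number of occurrences of $w$ that start in }V_0\mid U\}\,d\sigma(U).$$

This is linear in $\sigma$. For a source $\mu$, (2) gives $F_\mu=\lambda(\mu)\nu_\mu$.

For $a,b\in A$ and $c,d\in B$ define

$$S_{ca}=\sum_{v,w}W_a(vcw)\,w,\qquad J_{bd}=\sum_{w,v}W_b(wdv)\,w,\qquad N^a_{cd}=\sum_{v,w,v'}W_a(vcwdv')\,w,$$

where the sums run over $B^*$. All coefficients are finite by (1). The function $u\mapsto\sigma(aub)$ is tame, so we may also define

$$\Gamma_{ab}=\sum_{u\in A^*}\sigma(aub)\,W_u.$$

We need five lemmas. The first is the factorization.

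**Lemma 1:** For all $c,d\in B$,

$$F_\sigma(c)=\sum_a\sigma(a)M_{ac},\tag{4}$$

$$\sum_{w\in B^*}F_\sigma(cwd)\,w=\sum_a\sigma(a)N^a_{cd}+(S\,\Gamma J)_{cd}.\tag{5}$$

*Proof.* Equation (4) follows from the definition of $M$. For (5), consider an occurrence of $cwd$ whose first letter lies in $V_0$. The occurrences whose last letter also lies in $V_0$ give the first term.

Otherwise the last letter lies in $V_{k+1}$ for a unique $k\ge0$. Then $w$ consists of the part of $V_0$ after $c$, the words $V_1,\dots,V_k$, and the part of $V_{k+1}$ before $d$. Given a source sequence with $U_0^{k+1}=aub$, independence shows that these occurrences have generating series $S_{ca}W_uJ_{bd}$. Integrate against $\sigma$ and sum over $k$. The sum converges absolutely in each coefficient by (3). □

The next lemma is a standard property of noncommutative power series (see Cohn [6]).

**Lemma 2:** Let $(G_{ad})$ be a finite matrix over $\mathcal R$. Suppose that $\sum_af_aG_{ad}=0$ for all $d$, where the $f_a\in\mathcal R$ are not all zero. Then there is such a relation in which some $f_a$ has a nonzero constant term.

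*Proof.* Let $w$ be a shortest word with a nonzero coefficient in some $f_a$, and put $f'_a(v)=f_a(wv)$. All the $f_a$ vanish on the proper prefixes of $w$. So the coefficient of $v$ in $\sum_af'_aG_{ad}$ equals the coefficient of $wv$ in $\sum_af_aG_{ad}$, which is zero. Some $f'_a(\mathbf e)$ is nonzero by the choice of $w$. □

We say that *condition (C)* holds if either $\operatorname{rank}M=|A|$, or $A=\{0,1\}$ and (ii) holds.

**Lemma 3:** Assume (C). If $f\in\mathcal R^A$ satisfies $fJ=0$ as a row vector, or $Sf=0$ as a column vector, then $f=0$.

*Proof.* Reversing all words reverses the order of products and turns $S_{ca}$ into the entry $J_{ac}$ of the reversed channel. That channel also satisfies (C), so it is enough to treat $J$. Suppose that $fJ=0$ with $f\ne0$. By Lemma 2 we may assume that some $f_a$ has a nonzero constant term.

Suppose first that $\operatorname{rank}M=|A|$. Replace every letter by a single variable $z$. This ring homomorphism $\mathcal R\to\mathbb R[[z]]$ gives $f(z)J(z)=0$ with $f(z)\ne0$. The entries of $J(z)$ converge absolutely at $z=1$, and $J(1)=M$. Thus some $|A|\times|A|$ minor of $J(z)$ is a nonzero power series. Since $\mathbb R[[z]]$ is an integral domain, this forces $f(z)=0$, a contradiction.

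Now let $A=\{0,1\}$ and assume (ii). By symmetry we may suppose that $f_1$ is invertible. Then, with $h=-f_1^{-1}f_0$,

$$J_{1d}=hJ_{0d}\qquad(d\in B).\tag{6}$$

Put $P_a=\sum_dJ_{ad}$. Its coefficient at $w$ is the probability that $w$ is a proper prefix of a word drawn from $W_a$. For nonempty $w$, the coefficient of $\sum_dJ_{ad}\,d$ is the probability that $w$ is a prefix, proper or not. Subtracting, and checking the constant term separately, gives

$$\sum_dJ_{ad}\,(\mathbf e-d)=\mathbf e-W_a.$$

This is the fundamental identity of Fox's free differential calculus [8]. With (6) it yields

$$\mathbf e-W_1=h(\mathbf e-W_0),\qquad P_1=hP_0.$$

Let $\pi_a\in\mathcal R$ have as its coefficient at $w$ the $\Pi_a$-probability of beginning with $w$. When $V_1V_2\cdots$ begins with $w$, either $w$ is a proper prefix of $V_1$, or $V_1$ is a prefix of $w$. Therefore $\pi_a=P_a+W_a\pi_a$, and

$$(\mathbf e-W_1)\pi_0=h(\mathbf e-W_0)\pi_0=hP_0=P_1=(\mathbf e-W_1)\pi_1.$$

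The series $\mathbf e-W_1$ is invertible. Hence $\Pi_0=\Pi_1$, contrary to (ii). □

The following lemma is known. We include its short proof.

**Lemma 4 (Cohn [6]):** Let $f,g\in\mathcal R$ have zero constant terms, with $fg\ne gf$. If a formal series $G(x,y)$ in two noncommuting variables satisfies $G(f,g)=0$, then $G=0$.

*Proof.* Take a counterexample $(f,g)$ for which $fg-gf$ has least order. For this pair take a nonzero $G$ of least order with $G(f,g)=0$. The constant term of $G$ vanishes, so $G=G_0x+G_1y$. One of $G_0,G_1$ is nonzero and has smaller order than $G$. Hence the relation

$$G_0(f,g)f+G_1(f,g)g=0$$

is nontrivial. By Lemma 2, after possibly exchanging $f$ and $g$, we have $g=cf+hf$, where $c\in\mathbb R$ and $h$ has zero constant term. Then

$$fg-gf=(fh-hf)f,$$

so $fh-hf$ is nonzero and has smaller order. The assertion therefore holds for $(f,h)$, which gives $G(x,cx+yx)=0$.

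This substitution is the composition of the invertible substitution $y\mapsto cx+y$ and the substitution $y\mapsto yx$. The latter sends distinct words to distinct words. Thus $G=0$, a contradiction. □

**Lemma 5:** Assume (C). If $\gamma$ is tame and $\gamma[W]=0$, then $\gamma=0$.

*Proof.* Let $\mathbb D_n$ be the set of complex $n\times n$ matrices of operator norm less than one. By tameness,

$$G(x)=\sum_u\gamma(u)x_u,\qquad x=(x_a)_{a\in A},$$

is holomorphic on the connected set $\mathbb D_n^A$. It suffices to show that, for every $n$, $G$ vanishes on a nonempty open subset, and hence everywhere. Indeed, given a word $v$, take $n=|v|+1$ and $x_a=\frac12\sum_{i:v_i=a}E_{i,i+1}$, where the $E_{ij}$ are the matrix units. The $(1,n)$ entry of $G(x)$ is then $2^{-|v|}\gamma(v)$.

Suppose that $\operatorname{rank}M=|A|$. The holomorphic map

$$\Phi(Z)=\Big(\sum_wW_a(w)Z_w\Big)_{a\in A}$$

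sends $\mathbb D_n^B$ into $\mathbb D_n^A$. By (3) and $\gamma[W]=0$, we have $G\circ\Phi=0$. At the point where every $Z_b$ is the scalar matrix $z$, with $0<z<1$, the differential of $\Phi$ is

$$(\Delta_b)_b\mapsto\Big(\sum_bM_{ab}(z)\Delta_b\Big)_a,\qquad M_{ab}(z)=\sum_wW_a(w)\,|w|_b\,z^{|w|-1}.$$

Here $|w|_b$ counts the letters $b$ in $w$. Since $M(z)\to M$ as $z\uparrow1$, the differential is onto for $z$ close to one. The image of $\Phi$ therefore contains a nonempty open set, on which $G$ vanishes.

Now let $A=\{0,1\}$ and assume (ii). If $W_0$ and $W_1$ commuted, the inputs $0^k1^k$ and $1^k0^k$ would have the same output distribution. Letting $k\to\infty$ would give $\Pi_0=\Pi_1$. So they do not commute.

Put $\rho_a=W_a(\mathbf e)$, $\rho=\max_a\rho_a<1$ and $\widetilde W_a=W_a-\rho_a\mathbf e$. Define $\tilde\gamma$ by expanding

$$\sum_u\gamma(u)\prod_{i=1}^{|u|}(\rho_{u_i}+y_{u_i})=\sum_v\tilde\gamma(v)y_v.$$

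The expansion converges absolutely for matrices with $\|y_a\|<1-\rho$. By (3), and since $\rho_a$ and $\widetilde W_a$ are nonnegative, the same rearrangement is valid coefficientwise for $y_a=\widetilde W_a$. Hence $\sum_v\tilde\gamma(v)\widetilde W_v=\gamma[W]=0$.

The series $\widetilde W_0,\widetilde W_1$ have zero constant terms and do not commute, so Lemma 4 gives $\tilde\gamma=0$. Thus $G$ vanishes near the pair of scalar matrices $(\rho_0,\rho_1)$. □

Under (C), the lemmas combine to give

$$F_\sigma=0\ \text{ and }\ \sigma(a)=0\text{ for all }a\in A\quad\Longrightarrow\quad\sigma=0.\tag{7}$$

Indeed, (5) becomes $S\Gamma J=0$. Lemma 3 gives first $S\Gamma=0$ and then $\Gamma=0$. By Lemma 5, $\sigma(aub)=0$ for all $a,u,b$, so $\sigma=0$.

**Proof of Theorem 2.** Suppose that $\nu_\mu=\nu_{\mu'}$, and put

$$\sigma=\frac{\mu}{\lambda(\mu)}-\frac{\mu'}{\lambda(\mu')}.\tag{8}$$

Then $F_\sigma=0$. By (4) and the rank assumption, $\sigma(a)=0$ for all $a$. So $\sigma=0$ by (7). Since $\mu$ and $\mu'$ are probability measures, they are equal. □

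**Proof of Theorem 1.**

*(ii) implies (iii).* Suppose that $\nu_\mu=\nu_{\mu'}$ and $\mu(1)=\mu'(1)$. Then $\lambda(\mu)=\lambda(\mu')$, and (7) applies to $\mu-\mu'$.

*(ii) implies (iv).* By (4) and (7), the map $\sigma\mapsto(\sigma(0),\sigma(1))$ embeds the linear space $\{\sigma:F_\sigma=0\}$ into the left null space of $M$. Since $M\ne0$, this space has dimension at most one.

A confused pair gives a nonzero element (8) of this space. Distinct ergodic measures are mutually singular, so the pair is recovered by normalizing the positive and negative parts of that element. Every nonzero multiple gives the same unordered pair.

*If (ii) fails, then the capacity is zero and all output laws coincide.* This step works for any finite $A$. Suppose that all the $\Pi_a$ equal a law $\Pi$; the case of the $\Pi'_a$ is symmetric. A word drawn from $W_a$, followed by an independent sequence of law $\Pi$, again has law $\Pi$.

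Let $Z$ be $V_1\cdots V_n$ followed by such an independent sequence. By induction, $Z$ has law $\Pi$ for every input, so it is independent of $U_1^n$. The output is determined by $Z$ and its own length $\Lambda$. As $\mathbf E\Lambda=O(n)$,

$$I(U_1^n;V_1\cdots V_n)\le H(\Lambda)=O(\log n)$$

uniformly in the input distribution. Hence $\mathrm{Cap}=0$.

Letting $n\to\infty$ shows that $V_1V_2\cdots$ has law $\Pi$ for every source. Taking word frequencies, all ergodic sources have the same output law. By ergodic decomposition, so do all stationary sources. In particular (i), (iii) and (iv) fail.

*(iv) implies (i).* Consider the three periodic sources generated by the words $0$, $1$ and $01$. Two of them have different output laws. Call their generating words $u$ and $v$, so that some word $w$ has output probabilities $\alpha<\beta$ under them. Let $\lambda_u,\lambda_v$ be the mean output lengths of $u,v$.

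Fix integers $\kappa\geq2$ and $L>8\kappa/(\beta-\alpha)$, and let $m=Ls$ with $s$ a large integer. For $\theta\in\{1/\kappa,2/\kappa,\dots,1\}$ define the codeword

$$u^{\lfloor(1-\theta)m/\lambda_u\rfloor}\,v^{\lfloor\theta m/\lambda_v\rfloor}.$$

As $s\to\infty$, its output length divided by $m$ tends to $1$ in mean. The number of occurrences of $w$ in its output, divided by $m$, tends to $\alpha+\theta(\beta-\alpha)$ in probability.

Send the codewords of independent uniform $\theta_1,\dots,\theta_n$. Pad the input at the end to $n$ times the maximal codeword length, and call the output $Z$. Let $\Lambda_i$ be the output length of the first $i$ codewords, and put $K_i=\lfloor\Lambda_i/s\rfloor$. For large $s$ we have $\mathbf E|K_i-K_{i-1}-L|\le2$. Therefore $H(K_1^n)\le c_0n$ for an absolute constant $c_0$.

Count the occurrences of $w$ in $Z$ that start in $(sK_{i-1},sK_i]$. This count differs from the count inside the output of the $i$th codeword by at most $2s+|w|$. Since $2s/m<(\beta-\alpha)/(4\kappa)$, rounding recovers $\theta_i$ from $(Z,K_1^n)$ with error probability at most $1/2$, for large $s$ and uniformly in $i$ and $n$. By Fano's inequality,

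$$I(\theta_1^n;Z)\ge I(\theta_1^n;Z,K_1^n)-H(K_1^n)\ge n\big(\tfrac12\log_2\kappa-1-c_0\big).$$

Choose $\kappa$ so that the last factor is positive, and then fix $L$ and $s$. The input length is linear in $n$, so $\mathrm{Cap}>0$. □

An ordinary channel has zero capacity exactly when its rows are equal. Theorem 1 gives the corresponding criterion with synchronization errors.

**Corollary 1:** Let $A$ be any finite alphabet and assume (1). Then $\mathrm{Cap}=0$ if and only if all the $\Pi_a$ coincide or all the $\Pi'_a$ coincide.

*Proof.* Sufficiency was proved above. Suppose that $\mathrm{Cap}=0$. By Theorem 1, any two letters have the same $\Pi$ or the same $\Pi'$. If $\Pi_a\ne\Pi_b$, then $\Pi'_a=\Pi'_b$. For any letter $c$, the law $\Pi_c$ differs from one of $\Pi_a,\Pi_b$. Hence $\Pi'_c=\Pi'_a$. □

*Remark 1 (Examples and sharpness):*

(a) *Insertions, deletions and substitutions.* Delete each letter with probability $\delta<1$, and pass the survivors through an invertible stochastic matrix $\mathbf C$. At each input position insert random letters, independently of the input, whose expected counts form a row vector $\xi$. Then $M=\mathbf C((1-\delta)I+\mathbf 1\xi)$ is invertible, so Theorem 2 applies at every error rate.

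(b) *The confused pair can occur.* Let both input letters produce $00$ with probability $2/9$ and $11$ with probability $2/9$. With probability $5/9$, let $0$ produce $01$ and let $1$ produce $10$. This is an erasure channel written in two-letter words, so its capacity is positive.

For the i.i.d. Bernoulli$(1/5)$ source, the output letters are independent with means $1/3,2/3,1/3,\dots$. For the Bernoulli$(4/5)$ source they are independent with means $2/3,1/3,2/3,\dots$. The two stationary output laws coincide. By Theorem 1, no other two ergodic sources are confused.

(c) *Full rank is not necessary.* The confused pair of the code $0\mapsto01$, $1\mapsto10$ consists of the two constant sources. Precede this code by a binary symmetric channel with crossover probability in $(0,1/2)$. That channel maps distinct ergodic sources to distinct nonconstant ergodic sources. The composite channel thus has no confused pair, although $\operatorname{rank}M=1$.

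(d) *Zero capacity can be well hidden.* On input $a$, toss a fair coin until $a$ appears, and output all the tosses. Then $W_0$ and $W_1$ have disjoint supports. Yet $\Pi_0=\Pi_1$ is the law of fair coin tossing, so the capacity is zero. The reversed channel also has zero capacity, although the first letter of each word equals the input.

(e) *Two letters are essential.* The noiseless code $a\mapsto00$, $b\mapsto01$, $c\mapsto10$ has positive capacity. For every $\theta\in(0,1)$, it confuses the i.i.d. sources with letter probabilities $(1-\theta,\theta,0)$ and $(1-\theta,0,\theta)$.

## III. Universal prediction for a channel with synchronization errors: bounded loss

As in [10], we combine elementary predictors by exponential weighting of an estimated loss. In place of an unbiased estimate, we use an observable quantity whose mean is an upper bound on the mean loss for every source.

Let $\mathcal C=\{Q_\mu:\mu\text{ stationary}\}$. Choose a countable set $\mathcal D_0\subset\mathcal D$ whose loss vectors are dense in $\{\ell(x,\cdot):x\in\mathcal D\}$. An *elementary predictor* of memory $k$ is a pair of functions $h:B^k\to\mathcal D_0$ and $\psi:B^k\to\mathbb Q$ such that

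$$\mathbf E_Q\,\ell(h(X_{-k}^{-1}),Y_0)\le\mathbf E_Q\,\psi(X_{-k}^{-1})\qquad\text{for all }Q\in\mathcal C.\tag{9}$$

Enumerate all these pairs as $(h^{(i)},\psi^{(i)})$, $i\ge1$. Let $\ell_{t,i}$ be the loss of $h^{(i)}$ at time $t$, and let $\psi_{t,i}$ be the value of $\psi^{(i)}$ on the letters preceding time $t$. Put $D_{t,i}=\ell_{t,i}-\psi_{t,i}$.

The scheme runs in stages $j=1,2,\dots$. Let $b_j\ge1$ bound $|\psi^{(1)}|,\dots,|\psi^{(j)}|$. By Lemma 7 below, we can choose $m_j$ so that

$$f_j\stackrel{\text{def}}{=}\max_{i\le j}\Big(\frac1{m_j}\sum_{t=0}^{m_j-1}D_{t,i}\Big)^+\quad\text{satisfies}\quad\sup_{Q\in\mathcal C}\mathbf E_Qf_j\le2^{-j}.\tag{10}$$

Choose $\eta_j>0$ with

$$\eta_jb_j^2\le\frac1j,\qquad 2b_j\big(e^{2\eta_jb_jm_j}-1\big)\le\frac1j.\tag{11}$$

Put $c_j=4b_jm_j+(\ln j)/\eta_j$. Choose integers $n_1<n_2<\cdots$ such that $n_j\ge j(c_1+\dots+c_j)$ and $n_j$ exceeds the memories of the first $j$ elementary predictors. Stage $j$ consists of the times $n_j\le t<n_{j+1}$, and uses the weights

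$$w_{t,i}=\exp\Big(-\eta_j\sum_{s=n_j}^{t-1}\psi_{s,i}\Big),\qquad p_{t,i}=\frac{w_{t,i}}{\sum_{l\le j}w_{t,l}}\qquad(i\le j).$$

The strategy $g$ follows $h^{(i)}$ with probability $p_{t,i}$. If $\mathcal D$ is convex and $\ell$ is convex in its first argument, it uses the convex combination with these weights instead. Before time $n_1$ it acts arbitrarily.

**Theorem 3:** Fix a known channel satisfying (1), an integer $r\geq 0$, and a loss with values in $[0,1]$.

- (a) The strategy $g$ attains the Bayes loss for every stationary ergodic source that belongs to no confused pair. If $\operatorname{rank}M=|A|$, it does so for every stationary ergodic source.
- (b) If $A=\{0,1\}$ and $\mathrm{Cap}>0$, then some strategy attains the Bayes loss for all stationary ergodic sources with at most one exception.
- (c) Let $A=\{0,1\}$, $r=0$, $\mathcal D=[0,1]$ and $\ell(x,y)=(x-y)^2$. If $\mathrm{Cap}>0$, no strategy attains the Bayes loss for both members of a confused pair. If $\mathrm{Cap}=0$, all the ergodic sources for which a given strategy attains it have the same value of $\mathbf P\{U_0=1\}$.

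For convex losses, the strategies in (a) and (b) are non-randomized.

Thus, in the setting of (c), the least possible number of ergodic sources on which a strategy fails is zero, one or uncountable. The last case occurs exactly at zero capacity.

The proof uses four more lemmas.

**Lemma 6:** The set $\mathcal C$ is convex and weakly compact, and each member is a mixture of ergodic members. If $\mu$ is ergodic and belongs to no confused pair, then $Q_\mu$ is the only member with $X$-marginal $\nu_\mu$.

*Proof.* By (2), $\lambda(\mu)Q_\mu$ is linear in $\mu$. This gives convexity, and with the ergodic decomposition of $\mu$ it gives the mixture property.

For an event $E$ depending on the coordinates in $[-k,k]$, condition on $U$ in (2) to write $\lambda(\mu)Q_\mu(E)=\int\varphi\,d\mu$. The sum in (2) is determined by $U_{-n-r}^{n+r}$ and $V_{-n}^n$, unless $V_1\cdots V_n$ or $V_{-n}\cdots V_{-1}$ has fewer than $k$ letters. Given $U$, this exceptional event is independent of $V_0$, and its probability tends to zero uniformly in $U$. By (1), $\varphi$ is therefore a uniform limit of functions of finitely many coordinates. So $\mu\mapsto Q_\mu$ is continuous, and $\mathcal C$ is compact.

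Finally, suppose that $\nu_{\mu'}=\nu_\mu$. As $\nu_\mu$ is ergodic, almost every ergodic component of $\mu'$ has output law $\nu_\mu$, and hence equals $\mu$. □

The next lemma is close to a compactness argument of Ryabko [12] for hypothesis testing.

**Lemma 7:** For each $i$, as $m\to\infty$ through the powers of two,

$$\sup_{Q\in\mathcal C}\mathbf E_Q\Big(\frac1m\sum_{t=0}^{m-1}D_{t,i}\Big)^+\to0.$$

*Proof.* The expectation is continuous in $Q$. By convexity and stationarity it does not increase when $m$ is doubled. It tends to zero for ergodic $Q\in\mathcal C$ by (9) and the ergodic theorem, and then for all $Q\in\mathcal C$ by Lemma 6. Dini's theorem makes the convergence uniform. □

**Lemma 8:** Suppose that $Q\in\mathcal C$ is the only member of $\mathcal C$ with its $X$-marginal. Then $\inf_i\mathbf E_Q\psi_{0,i}\le L^*$, where $L^*$ is computed under $Q$.

*Proof.* Fix $\delta>0$. By martingale convergence there is a rule $h$ of finite memory, with values in $\mathcal D_0$, whose mean loss under $Q$ is at most $L^*+\delta$. Write $R(Q')$ for its mean loss under $Q'$, and $Q'_k$ for the $Q'$-law of $X_{-k}^{-1}$.

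The compact sets $\{Q'\in\mathcal C:Q'_k=Q_k\}$ decrease to $\{Q\}$. So for some $k$, at least the memory of $h$, we have $R<R(Q)+\delta$ on the $k$th set. The point $(Q_k,R(Q)+\delta)$ then lies outside the finite-dimensional closed convex set

$$\{(Q'_k,y):Q'\in\mathcal C,\ y\le R(Q')\}.$$

Take a strictly separating hyperplane. It is not vertical, since the set contains $(Q_k,R(Q))$. It is therefore the graph of an affine function of $Q'_k$, which has the form $\mathbf E_{Q'}\psi(X_{-k}^{-1})$. This $\psi$ satisfies (9), and $\mathbf E_Q\psi<L^*+2\delta$. Increasing its values slightly makes them rational. □

**Lemma 9 (Cesa-Bianchi and Lugosi [3], Theorem 2.2):** Exponential weighting with rate $\eta$ and equal initial weights, applied for $n$ steps to $j$ sequences of losses in $[-b,b]$, has a total weighted loss that exceeds the smallest of the $j$ totals by at most $(\ln j)/\eta+n\eta b^2/2$.

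**Proof of Theorem 3.** (a) Let $\mathcal I$ be an initial segment of stage $j$. We first show that

$$\sum_{t\in\mathcal I}\sum_{i\le j}p_{t,i}D_{t,i}\le\sum_{t\in\mathcal I}\Big(f_j\circ T^t+\frac1j\Big)+4b_jm_j.\tag{12}$$

Average $\sum_ip_{t,i}D_{t,i}$ over each window of $m_j$ consecutive times contained in $\mathcal I$, and add these averages. All but at most $2m_j$ times receive total weight one, and the others receive weights in $[0,1]$. Since $|D_{t,i}|\le2b_j$, the result differs from the left side of (12) by at most $4b_jm_j$.

Within a window, each $p_{t,i}$ changes by a factor of at most $e^{2\eta_jb_jm_j}$. By (11), freezing the weights at the first time $s$ of the window changes its average by at most $1/j$. The average with frozen weights is at most $f_j\circ T^s$. This proves (12).

Fix $k$. For $j\ge k$, Lemma 9, (11) and (12) give

$$\sum_{t\in\mathcal I}\sum_{i\le j}p_{t,i}\ell_{t,i}\le\sum_{t\in\mathcal I}\Big(\psi_{t,k}+f_j\circ T^t+\frac2j\Big)+c_j.$$

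Sum over the stages up to time $n$ and divide by $n$. The times before stage $k$ and the terms $2/j$ contribute $o(1)$. So do the terms $c_j$, by the choice of $n_j$. From any stage $l$ onward we have $f_j\le\sum_{i\ge l}f_i$. By (10) and the ergodic theorem, the contribution of the $f_j$ has upper limit at most $2^{1-l}$ almost surely. As $l$ is arbitrary,

$$\limsup_{n\to\infty}\frac1n\sum_{t=n_1}^n\sum_ip_{t,i}\ell_{t,i}\le\mathbf E\psi_{0,k}\qquad\text{a.s.}$$

The same bound holds for $L_n(g)$. For the convex combination this follows from Jensen's inequality. For the randomized strategy it follows from the strong law for bounded martingale differences. Taking the infimum over $k$, Lemmas 6 and 8 give the first assertion. The second follows from Theorem 2.

(b) By Theorem 1 and (a), we may assume that there is exactly one confused pair $\{\mu_+,\mu_-\}$. Let $\nu$ be its output law. The construction and the proof of (a) use only the properties in Lemma 6. They therefore apply with $\{Q_{\mu_+}\}$ in place of $\mathcal C$, and give a strategy $g^+$ that attains the Bayes loss for $\mu_+$.

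Say that test $i$ is passed if every word of length at most $i$ has empirical frequency in $X_1^{t_i}$ within $1/i$ of its $\nu$-probability. Choose $t_1<t_2<\cdots$ so that, under $\nu$, test $i$ fails with probability at most $2^{-i}$. For $t_i<t\le t_{i+1}$, follow $g^+$ if test $i$ is passed, and follow $g$ otherwise.

Under $\mu_+$, this strategy eventually follows $g^+$, by the Borel–Cantelli lemma. Under any ergodic source outside the pair, it eventually follows $g$, by the ergodic theorem. Only $\mu_-$ is left out.

(c) For every strategy,

$$\mathbf E(g_t-Y_t)^2=L^*+\mathbf E\big(g_t-\mathbf E\{Y_t\mid X_{-\infty}^{t-1}\}\big)^2.$$

If the strategy attains the Bayes loss for $\mu$, the last term tends to zero in the Cesàro sense. Hence

$$\frac1n\sum_{t=1}^n\mathbf Eg_t\to\mathbf EY_0=\frac{\mu(1)\lambda_1}{\mu(0)\lambda_0+\mu(1)\lambda_1}.$$

The left side depends on the source only through its output law. The right side is strictly increasing in $\mu(1)$. So two sources with the same output law, for both of which the Bayes loss is attained, have the same $\mu(1)$. Both claims now follow from Theorem 1. □

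*Remark 2 (Filtering and smoothing):* Replacing $Y_t$ by $Y_{t-d}$, for a fixed $d\ge1$, preserves the properties in Lemma 6. Parts (a) and (b) therefore also hold for filtering and fixed-lag smoothing. No mixing assumption is used. The scheme is an existence construction, and we claim no rate of convergence or computational efficiency for it.
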